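\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{rems}{Remarks}

\newcommand{\F}{\mathcal F}
\newcommand{\J}{\mathcal J}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathscr K}
\newcommand{\bs}{\min\{\mathfrak b,\mathfrak s\}}

\title{Which local aggregation rules are logical\\ on an infinite set of alternatives?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polyakov calls an aggregation rule logical if it has a nontrivial symmetric class of invariant sets. We characterize the local logical rules for choice from pairs, for every set of at least five alternatives and every set of agents. On a countably infinite set of alternatives, with at most countably many agents, they are the neutral rules and the rules that preserve one of four domains, which are tournament versions of well-foundedness and of order type $\omega$. This list is complete exactly when there are fewer than $\bs$ agents, where $\mathfrak b$ and $\mathfrak s$ are the bounding and splitting numbers. Its completeness for $\aleph_1$ agents is thus independent of ZFC. For $2^{\aleph_0}$ agents, no list of fewer than $2^{\aleph_0}$ symmetric classes suffices.
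\end{abstract}

\section{Introduction}

According to Tarski \cite{Tarski}, a notion is logical when it is invariant under all permutations of the universe. Polyakov \cite{Polyakov} transferred this criterion to social choice: an aggregation rule is \emph{logical} if it preserves some nontrivial restricted domain under every renaming of the alternatives. His work continues the clone-theoretic approach of Shelah \cite{Shelah}; see also \cite{PolClones,PolSham}. For choice from pairs, with finitely many agents and a finite set of at least five alternatives, he proved that a local rule is logical if and only if it is neutral. He also noted that his theorem fails for infinite sets of alternatives.

On an infinite universe, Tarski's criterion admits notions, such as finiteness and well-foundedness, that say nothing on a finite one. We ask \emph{which of these notions can make an aggregation rule logical}. The question has content only if the society is infinite too, since every local rule is logical when there are fewer agents than alternatives. For countably many alternatives and agents the answer is short: apart from neutrality, only well-foundedness, order type $\omega$ and their reversals are needed. We derive this from a criterion that holds for all infinite sets of alternatives. We also find the exact number of agents at which the short answer stops being true.

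Infinite societies have been studied since Fishburn \cite{Fishburn} and Kirman and Sondermann \cite{KS}; see \cite{Grafe} for infinitely many alternatives and \cite{LVL,HE} for the model-theoretic approach. Those works prescribe the domain and describe the rules that preserve it, typically by ultrafilters. Here the domain is unknown, and the interesting rules are not neutral. We know of no earlier classification of logical rules on an infinite set of alternatives. Our tools are lattices of binary rules, ideals of graphs and Ramsey's theorem.

\section{General framework}

We use the model $\mathfrak C_2(A)$ of \cite{Polyakov}, but allow any number of agents. Throughout, $A$ is a set of \emph{alternatives} with $|A|\geq5$, $I$ is a nonempty set of \emph{agents}, and $S_A$ is the group of all permutations of $A$. We work in ZFC.

Let $\Omega$ be the set of \emph{arcs}, that is, ordered pairs of distinct alternatives. For $p=(x,y)$ put $\bar p=(y,x)$, and for $P\subseteq\Omega$ put $\bar P=\{\bar p:p\in P\}$. The set $P$ is a \emph{graph} if $P=\bar P$, is \emph{asymmetric} if $P\cap\bar P=\emptyset$, and is a \emph{matching} if no two of its arcs share a vertex. An \emph{edge} is a set $\{p,\bar p\}$.

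We identify a choice function $c$ on the two-element subsets of $A$ with the tournament $\{(x,y)\in\Omega:c(\{x,y\})=x\}$, and say that $x$ \emph{beats} $y$ if $(x,y)\in c$. The set of all tournaments is denoted by $C$. A tournament is \emph{rational} if it is a linear order. For $c\in C$ and asymmetric $Q$, let
\[
c[Q]=(c\setminus\bar Q)\cup Q
\]
be the tournament obtained by imposing the arcs of $Q$ on $c$. The group $S_A$ acts on all these objects, and a family closed under this action is called \emph{symmetric}.

An \emph{aggregation rule} is a map $f:C^I\to C$ that sends each constant profile $(c)_{i\in I}$ to $c$. We write $f(c_i)_i$ for its value at the profile $(c_i)_{i\in I}$. The rule is \emph{neutral} if it commutes with $S_A$. It is \emph{local} if, for each arc $p$, the coalition $\{i:p\in c_i\}$ determines whether $p\in f(c_i)_i$. In the standard way, a local rule is described by families $\K_p\subseteq\mathscr P(I)$ of \emph{winning coalitions} such that
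\[
I\in\K_p,\qquad\quad S\in\K_p\iff I\setminus S\notin\K_{\bar p},
\]
through the formula
\begin{equation}\label{rule}
f(P_i)_i=\bigl\{p\in\Omega:\{i:p\in P_i\}\in\K_p\bigr\}.
\end{equation}
It is neutral if and only if $\K_p$ does not depend on $p$. We assume neither monotonicity nor measurability.

Formula \eqref{rule} makes sense for arbitrary sets $P_i\subseteq\Omega$, and we use it to extend $f$ to them. Comparing both sides arc by arc gives
\begin{align}
f(P_i\cap Q)_i&=f(P_i)_i\cap Q,\qquad f(P_i)_i\subseteq\textstyle\bigcup_iP_i,\label{restrict}\\
f(c[Q_i])_i&=c[f(Q_i)_i]\qquad\text{if $c\in C$ and all $Q_i\subseteq\bar c$},\label{impose}\\
f(U\setminus\bar Q_i)_i&=U\setminus\overline{f(Q_i)_i}\qquad\text{for all $U,Q_i\subseteq\Omega$}.\label{delete}
\end{align}
The rule $f$ \emph{preserves} a family of subsets of $\Omega$ if $f(P_i)_i$ belongs to the family whenever all $P_i$ do. A set $\F$ of local rules preserves a family, or is neutral, if this is true of each of its members.

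A set $D\subseteq C$ is \emph{trivial} if it is empty or consists of all tournaments that agree with a given one on a given set of pairs. Let $Z(D)$ be the set of \emph{free} arcs of $D$: those $p$ for which both $p$ and $\bar p$ occur in members of $D$. Then $D$ is trivial if and only if $d[Q]\in D$ for all $d\in D$ and $Q\subseteq Z(D)\cap\bar d$.

\begin{definition}
Let $\F$ be a set of local rules $C^I\to C$. A set $D\subseteq C$ is \emph{stable} for $\F$ if $\F$ preserves $\sigma D$ for every $\sigma\in S_A$. The set $\F$ is \emph{logical} if it has a nontrivial stable set. It is \emph{rationally logical} if it has a nontrivial stable set consisting of rational tournaments.
\end{definition}

For $\F=\{f\}$ these are the conditions of \cite{Polyakov} that $f$ has a nontrivial symmetric class of invariant sets, respectively a rational class of this kind.

\begin{definition}
An \emph{ideal} is a family $\J\subseteq\mathscr P(\Omega)$ that contains all finite sets and is closed under subsets and finite unions. It is \emph{proper} if $\Omega\notin\J$. We denote by $\J(\F)$ the intersection of all symmetric ideals preserved by $\F$; it is the least such ideal.
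\end{definition}

A rule that preserves an ideal respects a notion of smallness. By \eqref{impose}, if each agent deviates from a tournament on a small set of arcs, then so does society.

\section{The infinite case: Logicality $+$ Locality $\approx$ Neutrality or Smallness}

Our first result places no upper bound on the numbers of alternatives and agents.

\begin{theorem}\label{T1}
Let $|A|\geq5$, and let $\F$ be a set of local rules $C^I\to C$. Then
\begin{enumerate}
\item $\F$ is logical if and only if it is neutral or preserves a proper symmetric ideal;
\item $\F$ is rationally logical if and only if it is neutral or preserves a symmetric ideal that omits some matching.
\end{enumerate}
\end{theorem}

Now let $A$ be countably infinite. An \emph{ascending chain} is a set $\{(x_k,x_j):j<k<\omega\}$, where $x_0,x_1,\ldots$ are distinct alternatives. Consider the symmetric sets
\begin{align*}
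W&=\{c\in C: c\text{ contains no ascending chain}\}, & W^*&=\{\bar c:c\in W\},\\
L&=\{c\in C:\text{each alternative is beaten by only finitely many}\}, & L^*&=\{\bar c:c\in L\}.
\end{align*}
The rational members of $W$ are the well-orders, and those of $L$ are the orders of type $\omega$.

We recall two cardinals; see \cite{Blass}. The \emph{bounding number} $\mathfrak b$ is the least size of a family of functions $\omega\to\omega$ such that every function $\omega\to\omega$ is exceeded infinitely often by some member. The \emph{splitting number} $\mathfrak s$ is the least size of a family of subsets of $\omega$ such that, for every infinite $X\subseteq\omega$, some member $Y$ makes both $X\cap Y$ and $X\setminus Y$ infinite. Both lie between $\aleph_1$ and $2^{\aleph_0}$.

\begin{theorem}\label{T2}
Let $A$ be countably infinite.
\begin{enumerate}
\item Let $|I|<\bs$; for instance, let $I$ be countable. A set of local rules $C^I\to C$ is logical if and only if it is neutral or preserves one of $W$, $W^*$, $L$, $L^*$.
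\item If $|I|\geq\bs$, there is a local logical rule $C^I\to C$ that is not neutral and preserves none of $W$, $W^*$, $L$, $L^*$.
\item If $|I|\geq2^{\aleph_0}$, there are $2^{\aleph_0}$ local logical rules $C^I\to C$, no two of which have a common nontrivial stable set.
\end{enumerate}
\end{theorem}

In a countable society these conditions can be expressed through finite committees. A coalition is \emph{decisive} for an arc $p$ if all its supersets belong to $\K_p$.

\begin{prop}\label{committees}
Let $A$ and $I$ be countably infinite, and let $f:C^I\to C$ be local. Then
\begin{enumerate}
\item $f$ preserves $L$ if and only if, for each $a\in A$, some finite coalition is decisive for all but finitely many arcs $(a,y)$;
\item $f$ preserves $W$ if and only if every sequence of distinct alternatives has a subsequence $(x_n)_{n<\omega}$ such that one finite coalition is decisive for all arcs $(x_j,x_k)$ with $j<k$;
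\item $f$ is rationally logical if and only if it is neutral or one finite coalition is decisive for all arcs that avoid some finite set of alternatives.
\end{enumerate}
The conditions for $L^*$ and $W^*$ are obtained by reversing the arcs.
\end{prop}

\begin{rems}~
\begin{enumerate}
\item For finite $A$ there are no proper ideals. Theorem~\ref{T1} then says that neutrality, logicality and rational logicality coincide. For a single rule and finite $I$, this is the equivalence of the first three conditions of \cite[Theorem 1]{Polyakov}. Our proof does not use Post's classification.

\item For infinite $A$, all local rules are logical if and only if $|I|<|A|$. If $|I|<|A|$, the sets that are finite or of size at most $|I|$ form a proper symmetric ideal, which is preserved by \eqref{restrict}. If $|I|\geq|A|$, give each edge its own dictator. This rule is not neutral, and $\Omega=f(P_i)_i$ for suitable finite $P_i$, so it preserves no proper ideal.

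\item For $A=I=\omega$ the three notions of Remark 1 are distinct. A non-neutral local rule that depends on finitely many agents is rationally logical. The rule under which agent $\min\{j,k\}$ decides the pair $\{j,k\}$ preserves $L$, so it is logical, but by Proposition~\ref{committees} it is not rationally logical. If agent $\max\{j,k\}$ decides instead, then each agent decides only finitely many pairs, and the rule is not logical at all.

\item None of the five cases of Theorem~\ref{T2}(1) can be omitted. Take $A=I=\omega$ and decide each pair $j<k$ in one of the following ways.
\begin{enumerate}
\item If all but finitely many agents agree, follow them. Otherwise follow agent $0$.
\item Choose $j$ if and only if some agent $i\geq j$ chooses $j$.
\item If $j=0$, follow agent $k$. Otherwise choose $j$ if and only if some agent chooses $j$.
\end{enumerate}
By Proposition~\ref{committees}, each of these rules falls under exactly one case: (a) is neutral, (b) preserves $L$, and (c) preserves $W$. Reversing all arcs gives examples for $L^*$ and $W^*$, and dummy agents may be added. So for $|A|=\aleph_0\leq|I|<\bs$ there are exactly five maximal logical sets of local rules.

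\item The continuum hypothesis implies $\bs=\aleph_1$. Martin's axiom with $2^{\aleph_0}>\aleph_1$ implies $\bs>\aleph_1$; see \cite{Blass}. Hence, if ZFC is consistent, it does not decide whether the five cases cover all local logical rules with $\aleph_0$ alternatives and $\aleph_1$ agents.
\end{enumerate}
\end{rems}

\section{Lattices of binary rules and the proof of Theorem \ref{T1}}

Fix a set $\F$ of local rules. As in \cite{Shelah,Polyakov}, we exploit non-neutrality through binary rules. For finite $A$, binary rules allow one to change a member of a stable set on a single free pair. For infinite $A$ this need not be possible. The main task is to show that it becomes possible when $\J(\F)$ is not proper.

For $U\subseteq\Omega$ put $U^\circ=\Omega\setminus\bar U$, and define
\[
m_U(c,d)=d[U\cap(c\setminus d)]\qquad(c,d\in C).
\]
Where $c$ and $d$ disagree, this rule accepts the arc of $c$ if and only if that arc lies in $U$. Let $\M$ be the family of all $U$ such that $m_U$ preserves every stable set of $\F$.

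\begin{prop}\label{lattice}
The family $\M$ is symmetric, contains $\emptyset$ and $\Omega$, is closed under $\cap$, $\cup$ and $U\mapsto U^\circ$, and is preserved by $\F$. If $\F$ is not neutral, then $\M\neq\{\emptyset,\Omega\}$.
\end{prop}

\begin{proof}
The stable sets form a symmetric class, and $m_{\sigma U}(\sigma c,\sigma d)=\sigma m_U(c,d)$. So $\M$ is symmetric. The rules $m_\emptyset$ and $m_\Omega$ are projections. The closure properties follow from the identities
\begin{align*}
m_{U\cap V}(c,d)&=m_U(m_V(c,d),d), & m_{U^\circ}(c,d)&=m_U(d,c),\\
m_{U\cup V}(c,d)&=m_U(c,m_V(c,d)), & m_{f(U_i)_i}(c,d)&=f(m_{U_i}(c,d))_i.
\end{align*}
In each of them both sides contain $c\cap d$, and they agree on every arc of $c\setminus d$.

If $f\in\F$ is not neutral, there are arcs $p,q$ and a coalition $S\in\K_p\setminus\K_q$. Put $U_i=\Omega$ for $i\in S$ and $U_i=\emptyset$ otherwise. Then $f(U_i)_i\in\M$ contains $p$ but not $q$.
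\end{proof}

Call $U\in\M$ \emph{reducible} if $U\setminus\{p\}\in\M$ for every arc $p$. For finite $A$, the first part of the next proposition corresponds to \cite[Fact 1]{Polyakov}, which is attributed there to Shelah.

\begin{prop}\label{dichotomy}
Suppose that $\F$ is not neutral. Then
\begin{enumerate}
\item if $q\notin\{p,\bar p\}$, some member of $\M$ contains $p$ but not $q$;
\item $\M$ contains every edge, or it contains a nonempty asymmetric reducible set.
\end{enumerate}
\end{prop}

\begin{proof}
(1) Write $p\sim q$ if every member of $\M$ that contains $p$ also contains $q$. This relation is reflexive, transitive and invariant under $S_A$. If $p\sim q$, choose a permutation $\sigma$ of finite order $n$ with $\sigma p=q$. Then $q=\sigma p\sim\sigma^2p\sim\cdots\sim\sigma^np=p$. So $\sim$ is an equivalence relation. Since $\M$ is closed under $U\mapsto U^\circ$, the relation $p\sim q$ implies $\bar p\sim\bar q$.

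Suppose that $p\sim q$ and $q\notin\{p,\bar p\}$. Let $z$ be a vertex of $q$ that is not a vertex of $p$. As $|A|\geq5$, some $z'$ is a vertex of neither arc. The transposition $\tau=(z\,z')$ fixes $p$, so $q\sim\tau q$. The arcs $q$ and $\tau q$ differ in exactly one coordinate. By symmetry and reversal, any two arcs that differ in exactly one coordinate are equivalent. Such steps connect all of $\Omega$. Hence $\M=\{\emptyset,\Omega\}$, contrary to Proposition~\ref{lattice}.

(2) \emph{Case 1: every member of $\M$ is a graph.} Then $U^\circ=\Omega\setminus U$ for $U\in\M$, so $\M$ is a Boolean algebra. Take $U\in\M\setminus\{\emptyset,\Omega\}$. Products of transpositions act transitively on $\Omega$, so $\tau U\neq U$ for some $\tau=(a\,a')$. The graph $V=U\mathbin{\triangle}\tau U\in\M$ is nonempty and $\tau$-invariant. Each of its arcs meets $\{a,a'\}$, and $(a,a')\notin V$. Hence $(a,z)\in V$ for some $z\notin\{a,a'\}$.

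Choose $z'\notin\{a,a',z\}$ and put $\sigma=(a\,z)(a'\,z')$. The graph $V\cap\sigma V$ contains $(a,z)$. It is finite, because each of its arcs meets both $\{a,a'\}$ and $\{z,z'\}$. Intersecting it with finitely many graphs supplied by (1) leaves a single edge. By symmetry, $\M$ contains every edge.

\emph{Case 2: some $U_0\in\M$ is not a graph.} By symmetry, the conclusion of (1) now also holds for $q=\bar p$. Taking finite intersections and unions, we obtain:
\begin{quote}
(S)\quad If $Q$ is finite and $p\notin Q$, then some member of $\M$ contains $p$ and is disjoint from $Q$, and some member of $\M$ contains $Q$ and omits $p$.
\end{quote}
The set $U_1=U_0\cap U_0^\circ\in\M$ is nonempty and asymmetric. Call a vertex \emph{good} for a set of arcs if the set omits at least two arcs leaving this vertex and at least two arcs entering it. Among any $k$ vertices, $U_1$ omits at least $\binom k2$ arcs. If it omits at most one outgoing arc at each of these vertices, then $\binom k2\leq k$, so $k\leq3$. The same holds for incoming arcs. Thus all but at most six vertices are good for $U_1$.

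Fix $p_0\in U_1$. Choose a finite set $Q\not\ni p_0$ containing two outgoing and two incoming arcs at each exceptional vertex. Intersecting $U_1$ with a set supplied by (S), we get a nonempty asymmetric $U\in\M$ for which every vertex is good.

We claim that $U$ is reducible. Let $p=(x,y)\in U$. Since $x$ and $y$ are good, there are arcs $(x,y')$ and $(x',y)$ outside $U$ with $x'\neq y'$. The vertices $x,y,x',y'$ are distinct. Put $\sigma=(x\,x')$ and $\tau=(y\,y')$. Neither $\sigma U$ nor $\tau U$ contains $p$. Any arc of $U$ outside $\sigma U\cup\tau U$ must meet both $\{x,x'\}$ and $\{y,y'\}$, so there are at most eight such arcs. By (S), some $V\in\M$ omits $p$ and contains the others. Therefore
\[
U\setminus\{p\}=U\cap(\sigma U\cup\tau U\cup V)\in\M.\qedhere
\]
\end{proof}

The next two propositions use the minimality of $\J(\F)$ to pass from finite changes to arbitrary ones.

\begin{prop}\label{edges}
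If $\F$ is not neutral and $\Omega\in\J(\F)$, then $\M$ contains every edge.
\end{prop}

\begin{proof}
Let $\J$ consist of the sets $P$ such that $U\setminus\bar Q\in\M$ for all reducible $U$ and all $Q\subseteq P$. This family is symmetric, is closed under subsets, and contains the singletons. It is closed under finite unions because $\M$ is closed under finite intersections. So it is an ideal.

Let $f\in\F$, $P_i\in\J$ and $Q\subseteq f(P_i)_i$. For reducible $U$, the identities \eqref{restrict} and \eqref{delete} give
\[
U\setminus\bar Q=f\bigl(U\setminus\overline{P_i\cap Q}\bigr)_i\in\M.
\]
Thus $\F$ preserves $\J$, and $\Omega\in\J(\F)\subseteq\J$. This means that every subset of a reducible set belongs to $\M$. If there is a nonempty reducible set, then $\M$ contains a singleton, hence all singletons and all edges. Otherwise Proposition~\ref{dichotomy}(2) gives the conclusion directly.
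\end{proof}

Call a stable set $D$ \emph{flexible} if $d[\{p\}]\in D$ for all $d\in D$ and $p\in Z(D)$. If $\M$ contains every edge, then every stable set is flexible. Indeed, choosing $c\in D$ with $p\in c$, we have $d[\{p\}]=m_{\{p,\bar p\}}(c,d)$.

\begin{prop}\label{flexible}
A flexible stable set $D$ with $Z(D)\in\J(\F)$ is trivial.
\end{prop}

\begin{proof}
Let $\J$ consist of the sets $P$ with the following property: $d[Q]\in E$ whenever $E$ is a flexible stable set, $d\in E$ and $Q\subseteq P\cap Z(E)\cap\bar d$. This family is symmetric, is closed under subsets, and contains the singletons. It is closed under finite unions because $d[Q]=d[Q\cap P][Q\setminus P]$.

Let $P=f(P_i)_i$ with $f\in\F$ and $P_i\in\J$, and let $E,d,Q$ be as above. By \eqref{restrict} and \eqref{impose},
\[
d[Q]=f(d[P_i\cap Q])_i\in E.
\]
So $\J$ is a symmetric ideal preserved by $\F$. Hence $Z(D)\in\J$, and taking $E=D$ shows that $D$ is trivial.
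\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
\emph{Sufficiency.} Let $\F$ be neutral and let $c$ be a linear order. On a profile with values in $\{c,\bar c\}$, a member of $\F$ returns $c$ if the supporters of $c$ form a winning coalition, and $\bar c$ otherwise. So $\{c,\bar c\}$ is a nontrivial rational stable set, as in \cite[Proposition 2]{Polyakov}.

Now let $\F$ preserve a symmetric ideal $\J$. Suppose that $c\in C$, $Q\subseteq\bar c$ and $Q\notin\J$. By \eqref{restrict} and \eqref{impose}, $\F$ preserves
\[
D=\{c[R]:R\subseteq Q,\ R\in\J\}.
\]
Every $\sigma D$ has the same form, so $D$ is stable. It is nontrivial because $Q\subseteq Z(D)$ and $c[Q]\notin D$. If $\J$ is proper, some tournament $Q$ lies outside $\J$, since $\Omega$ is a union of two tournaments. We then take $c=\bar Q$. If $\J$ omits a matching $Q$, we take a linear order $c\supseteq\bar Q$ in which the two ends of each arc of $Q$ are adjacent. Then all members of $D$ are rational.

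\emph{Necessity in (1).} Suppose that $\F$ is not neutral and $\Omega\in\J(\F)$. By Proposition~\ref{edges}, every stable set is flexible. By Proposition~\ref{flexible}, it is trivial.

\emph{Necessity in (2).} Suppose that $\F$ is not neutral and $\J(\F)$ contains all matchings. Let $D$ be a nonempty rational stable set.

We first show that distinct edges of $Z(D)$ share no vertex. Assume that $(x,y),(x,z)\in Z(D)$ with $y\neq z$, and take $d\in D$. We may assume $(y,z)\in d$. A free arc $p$ within $\{x,y,z\}$ can be imposed on a member of $D$ without leaving $D$ and without changing the other two pairs of this triangle. To do so, apply $m_U(c,\cdot)$, where $p\in c\in D$ and $U\in\M$ contains $p$ but no arc on those two pairs. Such a $U$ exists by Proposition~\ref{dichotomy}(1). Imposing $(x,y)$ and then $(z,x)$ produces a member of $D$ with a cycle, a contradiction.

Thus $Z(D)$ is a union of two matchings and belongs to $\J(\F)$. By Proposition~\ref{flexible}, it remains to show that $D$ is flexible. By Proposition~\ref{dichotomy}(2), we may assume that $\M$ contains a nonempty asymmetric set $U$. Let $d\in D$ and $p\in Z(D)\setminus d$, and choose $c\in D$ with $p\in c$. The set $c\setminus d$ is a matching containing $p$. By symmetry, we may assume $p\in U$. Let $\sigma$ exchange the two ends of each arc of $(c\setminus d)\cap U$ other than $p$, and fix all other vertices. Since $U$ is asymmetric, $\sigma U\cap(c\setminus d)=\{p\}$. Hence $d[\{p\}]=m_{\sigma U}(c,d)\in D$.
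\end{proof}

\section{Ramsey theory and the proof of Theorem \ref{T2}}

In this section $A$ is countably infinite. We use the following symmetric ideals.
\begin{itemize}
\item $\J_W$ consists of the sets that contain no ascending chain. It is an ideal by Ramsey's theorem, and is a directed version of the Ramsey ideal; see \cite{HMTU,FKK}.
\item $\J_L$ consists of the sets in which only finitely many arcs enter each vertex.
\item $\J_{W^*}$ and $\J_{L^*}$ are obtained from these by reversing all arcs.
\item $\mathcal V$ consists of the sets that contain no infinite matching. Equivalently, all arcs of such a set meet one finite set of vertices.
\end{itemize}

\begin{prop}\label{domains}
For $D\in\{W,W^*,L,L^*\}$, a local rule preserves $D$ if and only if it preserves $\J_D$.
\end{prop}

\begin{proof}
Since $D=C\cap\J_D$, the condition is sufficient. Conversely, let $f$ preserve $D$, and let $P=f(P_i)_i$ with $P_i\in\J_D$. Fix $t\in D$. All tournaments $t[P_i\cap\bar t]$ lie in $D$. By \eqref{restrict} and \eqref{impose}, so does $t[P\cap\bar t]$. Hence $P\subseteq t\cup t[P\cap\bar t]\in\J_D$.
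\end{proof}

The bound on the number of agents enters through the following result. For countably many colourings it follows from Ramsey's theorem by diagonalization.

\begin{fact}[{\cite[Theorem 3.5]{Blass}}]\label{par}
Given fewer than $\bs$ colourings of $[\omega]^2$ with two colours, there is an infinite $H\subseteq\omega$ such that each colouring is constant on $[H\setminus K]^2$ for some finite set $K$ depending on the colouring.
\end{fact}

\begin{proof}[Proof of Theorem \ref{T2}(1)]
The four ideals $\J_D$ are proper, so sufficiency follows from Proposition~\ref{domains} and Theorem~\ref{T1}. For necessity, suppose that $\F$ preserves none of the four ideals. By Theorem~\ref{T1}, it is enough to prove that $\Omega\in\J(\F)$.

Call an infinite sequence of distinct alternatives \emph{thin} if it omits infinitely many alternatives. Any thin sequence can be mapped to any other by a permutation of $A$.

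Since $\J_L$ is not preserved, there are $f\in\F$, sets $P_i\in\J_L$ and a thin sequence $a,y_0,y_1,\ldots$ such that
\[
Q=\{(y_n,a):n<\omega\}\subseteq f(P_i)_i.
\]
Each $P_i\cap Q$ is finite, so $Q=f(P_i\cap Q)_i\in\J(\F)$. The set of all arcs entering a given vertex is a union of two images of $Q$ under permutations, so it belongs to $\J(\F)$. The same argument with $\J_{L^*}$ applies to the arcs leaving a vertex. Hence $\mathcal V\subseteq\J(\F)$.

Since $\J_W$ is not preserved, there are $g\in\F$ and sets $R_i\in\J_W$ such that $g(R_i)_i$ contains an ascending chain $\{(x_k,x_j):j<k\}$. We may assume that $(x_n)$ is thin. For each agent $i$, colour the pair $j<k$ red if $(x_k,x_j)\in R_i$, and blue otherwise. Take $H$ from Fact~\ref{par}. For each $i$ the eventual colour is blue, because $R_i\in\J_W$. So the ascending chain
\[
R=\{(x_k,x_j):j<k,\ j,k\in H\}
\]
satisfies $R_i\cap R\in\mathcal V$ for all $i$. Therefore $R=g(R_i\cap R)_i\in\J(\F)$.

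By symmetry, $\J(\F)$ contains the ascending chain of every thin sequence. The same argument with $\J_{W^*}$ gives the reversed chains. So, for each infinite and coinfinite $X\subseteq A$, the set of all arcs within $X$ belongs to $\J(\F)$. Split $A$ into three infinite parts. Every arc lies within the union of two of them, so $\Omega\in\J(\F)$.
\end{proof}

Both remaining parts of Theorem~\ref{T2} come from one construction.

\begin{prop}\label{construction}
Let $I$ be infinite, let $P$ be a graph with at least two edges, and let $\mathcal G$ be a family of at most $|I|$ graphs. There is a non-neutral local rule $f:C^I\to C$ that preserves an ideal $\J$ if and only if $P\in\J$ and, for all $X\subseteq\Omega$,
\begin{equation}\label{test}
\bigl(X\cap G\in\J\text{ for all }G\in\mathcal G\bigr)\ \Longrightarrow\ X\in\J.
\end{equation}
\end{prop}

\begin{proof}
Fix an agent $o$ and put $G_o=\emptyset$. Let $(G_i)_{i\neq o}$ list all single edges and all graphs $G\setminus P$ with $G\in\mathcal G$, with repetitions allowed. Each edge $\{p,\bar p\}$ then has a nonempty committee $S_p=\{i:p\in G_i\}$. On this edge, let $f$ follow $S_p$ if its members agree, and follow $o$ otherwise. Distinct edges of $P$ have disjoint committees, so $f$ is not neutral.

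For every $X$ we have $X=f(X\cap G_i)_i$. If $f$ preserves $\J$, this gives \eqref{test}. It also gives $P\in\J$, because all the sets $P\cap G_i$ are finite.

Conversely, let $\J$ satisfy the two conditions, and let $P_i\in\J$ for all $i$. Put $X=f(P_i)_i\setminus(P_o\cup P)$. A coalition that wins for $p$ and omits $o$ contains $S_p$. So $X\cap G_i\subseteq P_i$ for all $i$. Hence $X\cap G=X\cap(G\setminus P)\in\J$ for all $G\in\mathcal G$. By \eqref{test} we get $X\in\J$, and therefore $f(P_i)_i\in\J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(2)]
Let $A=\omega$, and let $P$ be the set of all arcs incident with $0$. We shall find a family $\mathcal G$ of at most $|I|$ graphs without infinite cliques, and a proper symmetric ideal that contains $P$ and satisfies \eqref{test}. The rule of Proposition~\ref{construction} is then logical by Theorem~\ref{T1}. It preserves neither $\J_L$ nor $\J_{L^*}$, since these omit $P$. It preserves neither $\J_W$ nor $\J_{W^*}$, since these violate \eqref{test} at $X=\Omega$. By Proposition~\ref{domains}, it is the required rule.

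The graphs we use are the standard ones showing that the bound in Fact~\ref{par} is sharp; see \cite{Blass}.

\emph{Case 1: $|I|\geq\mathfrak b$.} Take a family of increasing functions as in the definition of $\mathfrak b$. For each member $g$, let $G_g$ join $j$ and $k$ whenever $j<k\leq g(j)$. These graphs are locally finite. We show that $\mathcal V$ satisfies \eqref{test} for this family.

Let $X$ contain an infinite matching whose $n$th arc has ends $j_n<k_n$, where $j_0<j_1<\cdots$. Put $h(m)=k_n$ for the least $n$ with $j_n\geq m$. Some $g$ in the family satisfies $g(m)>h(m)$ for infinitely many $m$. As $g$ is increasing, $g(j_n)>k_n$ for infinitely many $n$. Hence $X\cap G_g\notin\mathcal V$.

\emph{Case 2: $|I|\geq\mathfrak s$.} Take a family as in the definition of $\mathfrak s$. For each member $Y$, let $G_Y$ be the complete bipartite graph between $Y$ and $\omega\setminus Y$. A \emph{half graph} is a set $\{(x_j,y_k):j<k<\omega\}$ in which all the vertices $x_j,y_k$ are distinct. By Ramsey's theorem, the sets that contain no half graph form a proper symmetric ideal $\mathcal H$. It contains $P$, because a half graph contains an infinite matching.

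To verify \eqref{test}, let $X$ contain a half graph as above. Choose $Y$ in the family that splits $\{x_j:j<\omega\}$. One side of $G_Y$ contains infinitely many $y_k$, and the other side contains infinitely many $x_j$. Choose $j_0<k_0<j_1<k_1<\cdots$ with all $y_{k_n}$ on the first side and all $x_{j_n}$ on the second. Then $\{(x_{j_m},y_{k_n}):m<n\}$ is a half graph in $X\cap G_Y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(3)]
For each $d\geq2$ there are finite $d$-regular graphs of arbitrarily large girth \cite{ES}. Put $N=\{3,4,\ldots\}$. For $n\in N$, choose a finite $n!$-regular graph $H_n$ whose girth exceeds the number of vertices of each earlier $H_m$. Place these graphs on disjoint subsets of $A$, and write $H_B=\bigcup_{n\in B}H_n$ for $B\subseteq N$. Fix a family $\mathscr A$ of $2^{\aleph_0}$ infinite subsets of $N$ with pairwise finite intersections. For $B\in\mathscr A$, let $f_B$ be the rule of Proposition~\ref{construction} for
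\[
P=H_{N\setminus B},\qquad \mathcal G=\{\sigma H_B:\sigma\in S_A\}.
\]

We first show that $f_B$ is logical. Let $\mathcal E$ be the symmetric ideal of sets covered by finitely many graphs $\sigma P$. Take $n\in B$, and let $H_n$ have $v$ vertices. Each component of $\sigma P\cap H_n$ lies in a copy of some $H_m$ with $m\neq n$. If $m<n$, its degrees are at most $(n-1)!$. If $m>n$, it is a tree. So $\sigma P\cap H_n$ has at most $(n-1)!\,v/2$ edges, whereas $H_n$ has $n!\,v/2$. At least $n$ copies of $P$ are therefore needed to cover $H_n$. Since $B$ is infinite, $H_B\notin\mathcal E$.

It follows that
\[
\J=\{X\subseteq\Omega:X\cap G\in\mathcal E\text{ for all }G\in\mathcal G\}
\]
is a proper symmetric ideal containing $P$. It satisfies \eqref{test}, since $X\cap G\in\J$ implies $X\cap G\in\mathcal E$ for $G\in\mathcal G$. By Theorem~\ref{T1}, $f_B$ is logical.

Now let $B\neq B'$, and let a symmetric ideal be preserved by both $f_B$ and $f_{B'}$. It contains $H_{N\setminus B'}$. As $B\cap B'$ is finite, it contains $H_B$, and hence all $\sigma H_B$. By \eqref{test} for $f_B$, it contains $\Omega$. By Theorem~\ref{T1}, the set $\{f_B,f_{B'}\}$ is not logical.
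\end{proof}

\begin{proof}[Proof of Proposition \ref{committees}]
A coalition $F$ is decisive for $\bar p$ if and only if it meets every member of $\K_p$. In that case
\[
p\in f(P_i)_i\ \Longrightarrow\ p\in\textstyle\bigcup_{i\in F}P_i.
\]
Since ideals are closed under finite unions, the three conditions on finite coalitions imply that $f$ preserves $\J_L$, $\J_W$ and $\mathcal V$, respectively. Sufficiency now follows from Proposition~\ref{domains} and Theorem~\ref{T1}(2).

For necessity, let $I=\omega$ and $F_n=\{0,\ldots,n\}$. In each case we assume that the condition fails, and construct a set $P$ with coalitions $S_p\in\K_p$ for $p\in P$. The sets $P_i=\{p\in P:i\in S_p\}$ then satisfy $f(P_i)_i=P$.

(1) Suppose that the condition fails at $a$. Choose distinct $y_n$ such that $F_n$ is not decisive for $(a,y_n)$. Let $P=\{(y_n,a):n<\omega\}$, and take $S_{(y_n,a)}$ disjoint from $F_n$. Every $P_i$ is finite, but $P\notin\J_L$.

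(2) Suppose that the condition fails for the sequence $(a_n)$. Ramsey's theorem gives infinite sets $B_0\supseteq B_1\supseteq\cdots$ such that $F_n$ is decisive for no arc $(a_j,a_k)$ with $j<k$ in $B_n$. Choose $h_0<h_1<\cdots$ with $h_n\in B_n$, and put $x_n=a_{h_n}$. Let $P=\{(x_k,x_j):j<k\}$, and take $S_{(x_k,x_j)}$ disjoint from $F_j$. Every $P_i$ belongs to $\mathcal V\subseteq\J_W$, but $P\notin\J_W$.

(3) Here $f$ is not neutral. Choose pairwise vertex-disjoint arcs $p_n$ such that $F_n$ is not decisive for $\bar p_n$. Let $P=\{p_n:n\text{ even}\}$, and take $S_{p_n}$ disjoint from $F_n$. Every $P_i$ is finite, so $P\in\J(\{f\})$. The matching $P$ is infinite and misses infinitely many vertices, so every infinite matching is a union of two of its images under permutations. By Theorem~\ref{T1}(2), $f$ is not rationally logical.
\end{proof}

\section{Concluding remarks}

For countably infinite $A$ and $I$, a non-neutral local rule that has any nontrivial symmetric class of invariant sets already has a single nontrivial symmetric invariant set, which can be chosen from a list of four. Three questions remain open here.

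For uncountable $A$ and $|I|\geq|A|$ we have the criterion of Theorem~\ref{T1}, but no explicit list. The role of Ramsey's theorem suggests that weakly compact cardinals should be examined first. For countable $A$, we have not determined whether a finite list of symmetric classes can suffice when $\bs\leq|I|<2^{\aleph_0}$. Finally, \cite{Polyakov} shows that in the finite case every local neutral rule has the same invariant sets as one of four ternary rules. We have not attempted the corresponding classification for infinite societies.

\end{document}
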